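# A Short Proof of Event-triggered Consensus on Matrix-weighted Networks with Saturated Actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan, Shao, Li, Li and Xi proposed a dynamic event-triggered protocol for saturated single integrators on undirected matrix-weighted networks. Their main theorem asserts global bipartite consensus when the null space of the Laplacian is a bipartite consensus subspace. This paper derives that theorem, for the same gains and parameters, from one identity obtained by squaring the closed-loop equation. No invariance principle or Barbalat-type argument is needed, and the states are shown to converge exponentially, at a rate depending on the initial data. The consensus value is nonzero except for one initial state in each translate of the null space, an unavoidable exception that the original definition omits. Zeno behavior is excluded directly. The leader-follower theorem follows by a translation, provided that the external inputs lie on one side of the balanced network.

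## I. Introduction

Matrix-valued edge weights allow one coordinate of an agent's state to influence other coordinates of its neighbors' states. Agreement on such a network is governed by the null space of its Laplacian, which connectivity does not determine [2]. When both positive and negative semi-definite weights occur, the natural goal is bipartite consensus, that is, agreement up to sign [3], [4].

Two practical constraints have been studied at length for scalar weights. One is actuator saturation [5]. The other is limited communication, which motivates event-triggered protocols [6]. Girard [7] introduced triggering thresholds generated by an auxiliary system, and Yi, Liu, Dimarogonas and Johansson [8] developed them for consensus. Yi, Yang, Wu and Johansson [9] treated both constraints together, using time-dependent thresholds.

For matrix weights, Pan, Shao, Li and Liu [10] analyzed dynamic triggering without saturation. Their leaderless proof is centered at the signed average of the states, which is conserved in that setting. It obtains exponential decay by using the triggering rule a second time, to compare sampled and true disagreement.

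Saturation destroys this conservation law. The saturated problem is the subject of Pan, Shao, Li, Li and Xi [1], whose Theorem 8 is the result reproved here. Theirs is the only earlier proof known to us. It combines Young's inequality with a saturation inequality to obtain $\dot V\le0$ for a Lyapunov function $V$. It then argues in turn that $\dot V$, the thresholds, the sampled controls, the measurement errors and the true disagreement tend to zero. The first of these limits needs a further argument, since it does not follow from $V\ge0$ and $\dot V\le 0$, and $\dot V$ jumps at events. The limit of the state is identified afterwards, from the last instant of saturation [1, Remark 9].

The contribution of this paper is a proof without that chain of limits. Let $L$ be the Laplacian, and let $z$ be the part of the control that is cut off at the saturation level $\Delta$. Squaring the closed-loop equation exhibits the dissipation term
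$$W=\|Lx+z\|^2+\Delta\|z\|_1 ,$$
which is exactly what the two inequalities in [1] discard. This term controls both the true disagreement $Lx$ and the drift of the signed average. Convergence follows without any study of the limits of the sampled controls or errors, and without showing that saturation ends. The argument works for any positive semi-definite matrix in place of $L$, so the leader-follower case needs no second analysis.

The Lyapunov function, the lower bound on the thresholds and the Cauchy–Schwarz estimate behind the gains are those of [1], and are rederived below. Adding thresholds to a Lyapunov function goes back to [7], [8], and an estimate of the form $\dot V\le-\kappa V$ is also the goal in [10]. The squaring step adapts the classical energy estimate for perturbed gradient flows [11], and $z$ is the usual dead-zone variable of saturated control [12]. No external result beyond elementary linear algebra and calculus is used.

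Notation is fixed in §II and the problem is stated in §III. Leaderless and leader-follower networks are treated in §IV and §V. Two examples in §VI explain the qualifications made in the abstract, and §VII concludes.

## II. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|\cdot\|_1$ for the sum of the absolute values of the entries of a vector. For a symmetric semi-definite matrix $Q$, let $\operatorname{sgn}(Q)$ be $0$ if $Q=0$, and otherwise $1$ or $-1$ according as $Q$ is positive or negative semi-definite. Put $|Q|=\operatorname{sgn}(Q)Q$. The largest eigenvalue of $|Q|$, written $\lambda_d(|Q|)$ in [1], equals $\|Q\|$. Absolute values of vectors are taken entrywise.

Let $M$ be symmetric and positive semi-definite, and let $P$ be the orthogonal projection onto $\operatorname{null}(M)$. Choose $0<\lambda\le\Lambda$ such that every nonzero eigenvalue of $M$ lies in $[\lambda,\Lambda]$. Diagonalizing $M$ gives
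$$\lambda\|x-Px\|^2\le x^TMx,\qquad \lambda\,x^TMx\le\|Mx\|^2\le\Lambda\,x^TMx. \tag{1}$$

### B. Matrix-weighted Networks

A matrix-weighted network on the nodes $1,\dots,n$ is given by symmetric semi-definite matrices $A_{ij}=A_{ji}\in\mathbb R^{d\times d}$ with $A_{ii}=0$. Its edges are the pairs with $A_{ij}\ne0$. Its Laplacian $L$ has blocks $L_{ii}=\sum_j|A_{ij}|$ and $L_{ij}=-A_{ij}$ for $i\ne j$. It is symmetric, and it is positive semi-definite because
$$x^TLx=\sum_{i<j}\big(x_i-\operatorname{sgn}(A_{ij})x_j\big)^T|A_{ij}|\big(x_i-\operatorname{sgn}(A_{ij})x_j\big). \tag{2}$$
Here and below, a vector without an index stacks the corresponding vectors of the $n$ agents.

## III. Problem Formulation

Agent $i$ has a state $x_i(t)\in\mathbb R^d$, which it broadcasts at times $0=t_1^i,t_2^i,\dots$. For $t\in[t_k^i,t_{k+1}^i)$, put $\widehat x_i(t)=x_i(t_k^i)$ and $e_i=\widehat x_i-x_i$. Fix $\Delta>0$, and let $\operatorname{sat}_\Delta$ clip each entry of a vector to $[-\Delta,\Delta]$. The closed loop is
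$$\dot x=\operatorname{sat}_\Delta(\widehat u),\qquad \widehat u=-M\widehat x=-M(x+e). \tag{3}$$
The leaderless protocol of [1] is the case $M=L$. To cover leaders as well, we let $M$ be any symmetric positive semi-definite matrix with $d\times d$ blocks $M_{ij}$.

**Assumption 1.** There is $\sigma\in\{\pm1\}^n$ such that $\operatorname{null}(L)=\{\sigma\otimes a: a\in\mathbb R^d\}$.

This is the null-space assumption of [1], with the gauge transformation written as a vector of signs.

**Definition 1.** The system achieves *global bipartite consensus* if, for every initial state, there is $a\in\mathbb R^d$ such that $x_i(t)\to\sigma_ia$ for all $i$.

In that case all the vectors $|x_i(t)|$ tend to $|a|$. Moreover, $x_i-\operatorname{sgn}(A_{ij})x_j\to0$ on every edge, because (2) and Assumption 1 force $\sigma_i=\operatorname{sgn}(A_{ij})\sigma_j$ there.

Definition 5 of [1] also asks that $a\ne0$ for every initial state. That clause is not addressed by the proof in [1], and it cannot hold, since $x(0)=0$ gives $x\equiv0$. Theorem 3 determines exactly how often it fails.

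## IV. Leaderless Matrix-weighted Networks

### A. Actuator Saturation

Let $z=\widehat u-\operatorname{sat}_\Delta(\widehat u)$ and
$$W=\|Mx+z\|^2+\Delta\|z\|_1 .$$
The following identity holds however the broadcast times are chosen.

**Lemma 2.** *Between broadcasts, every solution of (3) satisfies*
$$\frac{\mathrm d}{\mathrm dt}\,x^TMx+W=\|Me\|^2-\widehat u^T\operatorname{sat}_\Delta(\widehat u). \tag{4}$$

*Proof.* Since $\widehat u=\dot x+z$, equation (3) gives $\dot x+(Mx+z)=-Me$. Taking squared norms,
$$2\dot x^TMx+\|Mx+z\|^2+z^T\dot x+\widehat u^T\dot x=\|Me\|^2 .$$
Wherever an entry of $z$ is nonzero, the corresponding entry of $\dot x$ has the same sign and magnitude $\Delta$. Hence $z^T\dot x=\Delta\|z\|_1$, and (4) follows. ∎

### B. Event-triggered Mechanism

In terms of
$$h_i=\varpi_i\|e_i\|^2-\rho_i\,\widehat u_i^T\operatorname{sat}_\Delta(\widehat u_i),$$
the mechanism of [1] is
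$$t_{k+1}^i=\sup\{r\ge t_k^i:\ \theta_ih_i(t)\le\psi_i(t)\text{ for all }t\in[t_k^i,r]\}, \tag{5}$$
$$\dot\psi_i=-\beta_i\psi_i-\delta_ih_i . \tag{6}$$
In (5), $h_i$ is evaluated with $\widehat x_i$ held at $x_i(t_k^i)$. We write a supremum because $h_i$ may jump when a neighbor broadcasts, and because there may be no further event. Agents that are due at the same instant broadcast together, after which the rule is tested again.

Throughout, the parameters are fixed and satisfy
$$\psi_i(0)>0,\quad\beta_i>0,\quad\delta_i,\rho_i\in[0,1],\quad\theta_i>\frac{1-\delta_i}{\beta_i}. \tag{7}$$
These are the conditions of [1], except that $\rho_i=1$ is now allowed. The gains are required to satisfy
$$\varpi_i\ge n\sum_j\|M_{ji}\|^2 . \tag{8}$$
For $M=L$, the triangle inequality shows that (8) holds for the gains of [1],
$$\varpi_i=n\Big(\sum_j\|A_{ij}\|\Big)^2+n\sum_j\|A_{ij}\|^2 . \tag{9}$$

Rule (5) maintains $h_i\le\psi_i/\theta_i$. By (6), $\dot\psi_i\ge-\gamma_i\psi_i$ with $\gamma_i=\beta_i+\delta_i/\theta_i$. Therefore, as long as the solution exists,
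$$\psi_i(t)\ge\psi_i(0)\exp(-\gamma_it)>0 . \tag{10}$$
Theorem 5 below, whose proof does not use Theorem 3, shows that the solution exists for all time and has finitely many events in each bounded interval. Since $x$ and $\psi$ are continuous, differential inequalities for them can be integrated across events.

**Theorem 3.** *Let $M$ be symmetric and positive semi-definite, and let (7) and (8) hold. For every $x(0)$, the state of the system (3), (5), (6) converges exponentially to a point of $\operatorname{null}(M)$, with constants depending on the initial data.*

*In particular, if $M=L$ satisfies Assumption 1 and the gains are given by (9), the system achieves global bipartite consensus. In each translate of $\operatorname{null}(L)$, exactly one initial state has consensus value $a=0$.*

*Proof.* Let
$$V=x^TMx+\sum_i\psi_i>0,\qquad c=\min_i\Big(\beta_i-\frac{1-\delta_i}{\theta_i}\Big)>0 .$$
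By the Cauchy–Schwarz inequality and (8),
$$\|Me\|^2\le n\sum_{i,j}\|M_{ji}\|^2\|e_i\|^2\le\sum_i\varpi_i\|e_i\|^2 .$$
As $\rho_i\le1$ and $\widehat u_i^T\operatorname{sat}_\Delta(\widehat u_i)\ge0$, the right side of (4) is at most $\sum_ih_i$. Adding (6) and using $h_i\le\psi_i/\theta_i$ gives
$$\dot V+W\le\sum_i\big((1-\delta_i)h_i-\beta_i\psi_i\big)\le-c\sum_i\psi_i . \tag{11}$$
We apply this to the two components of $x$.

*The component in the null space.* Since $P\widehat u=0$, we have $\|P\dot x\|=\|Pz\|\le W/\Delta\le-\dot V/\Delta$. Thus $P\dot x$ is integrable, and $Px(t)$ has a limit $x_\infty\in\operatorname{null}(M)$ with $\|Px(t)-x_\infty\|\le V(t)/\Delta$.

*The orthogonal component.* Since $V$ is nonincreasing, (1) gives $\|Mx\|\le K:=\sqrt{\Lambda V(0)}$. With $C=\max\{1,2K/\Delta\}$,
$$\lambda\,x^TMx\le\|Mx\|^2\le\|Mx+z\|^2-2z^TMx\le CW .$$
Hence (11) yields $\dot V\le-\kappa V$, where $\kappa=\min\{\lambda/C,c\}$. Combining the two components by (1),
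$$\|x(t)-x_\infty\|\le\sqrt{V(t)/\lambda}+V(t)/\Delta,\qquad V(t)\le V(0)\exp(-\kappa t).$$

This proves convergence. For $M=L$, Assumption 1 gives $x_\infty=\sigma\otimes a$, which is bipartite consensus.

Finally, adding $v\in\operatorname{null}(L)$ to $x(0)$ leaves $\widehat u$, $e$, $\psi$ and the event times unchanged, so it adds $v$ to $x_\infty$. Exactly one choice of $v$ makes the limit zero. ∎

*Remark 4.* The proof does not need saturation to end. For the parameters of [1], where $\rho:=\max_i\rho_i<1$, this can be deduced afterwards. Rule (5) gives $\|Me\|^2\le\rho\|\widehat u\|^2+\sum_i\psi_i/\theta_i$. Since $\widehat u=-Mx-Me$,
$$(1-\sqrt\rho)\,\|\widehat u\|\le\|Mx\|+\Big(\sum_i\psi_i/\theta_i\Big)^{1/2}\longrightarrow0 .$$
So $z=0$ after some time $T$, and $x_\infty=Px(T)$, as stated in [1, Remark 9].

We now exclude Zeno behavior, which is Theorem 11 of [1]. The argument is the standard comparison of error growth with an exponential threshold; compare [1], [8], [9]. Saturation bounds the speed of each agent, so no bound on the state is required.

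**Theorem 5.** *Under (7) and (8), consecutive events of agent $i$ satisfy*
$$\theta_i\varpi_i\,d\,\Delta^2\,(t_{k+1}^i-t_k^i)^2\ge\psi_i(0)\exp(-\gamma_it_{k+1}^i). \tag{12}$$
*Consequently, every bounded interval contains finitely many events, and the solution exists on $[0,\infty)$.*

*Proof.* We have $\|\dot x_i\|\le\sqrt d\,\Delta$. While agent $i$ holds the value broadcast at $t_k^i$, it follows that
$$\theta_ih_i(t)\le\theta_i\varpi_i\,d\,\Delta^2(t-t_k^i)^2,$$
whatever the other agents do. This upper bound and $\psi_i$ are both continuous, so the next event cannot occur before the bound reaches $\psi_i$. With (10), this gives (12).

On any bounded interval, the events of each agent are therefore separated by a positive constant. Between events, $x$ is affine in $t$ and (6) is a linear equation with polynomial forcing. The solution can thus be continued, event by event, for all time. ∎

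## V. Leader-follower Matrix-weighted Networks

Let constant inputs $w_1,\dots,w_m\in\mathbb R^d$ act on the agents through symmetric semi-definite weights $B_{il}$. Put $B=[B_{il}]$ and $L_B=L+\operatorname{blkdiag}\big(\sum_l|B_{il}|\big)$, and let $w$ stack the inputs. The protocol of [1] is
$$\dot x=\operatorname{sat}_\Delta(\widehat u),\qquad\widehat u=-L_B\widehat x+Bw, \tag{13}$$
triggered by (5) and (6) with the gains
$$\varpi_i=n\Big(\sum_j\|A_{ij}\|+\sum_l\|B_{il}\|\Big)^2+n\sum_j\|A_{ij}\|^2 . \tag{14}$$

**Assumption 2.** All inputs equal $w_0$, and the network is structurally balanced with the inputs on one side. That is, there is $\tau\in\{\pm1\}^n$ with $A_{ij}=\tau_i\tau_j|A_{ij}|$ and $B_{il}=\tau_i|B_{il}|$ for all $i,j,l$.

That the inputs lie on one side is automatic if the common signal is regarded as a single node. It is used implicitly in the error equation of [1], and §VI-B shows that it cannot be dropped.

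**Theorem 6.** *Let Assumption 1 and (7) hold, and let $\sum_{i,l}|B_{il}|$ be positive definite. For every initial state, the system (13), (5), (6) with gains (14) has no Zeno behavior, and $x(t)$ converges exponentially to $L_B^{-1}Bw$. If Assumption 2 also holds, then $x_i(t)\to\tau_iw_0$, and hence $|x_i(t)|\to|w_0|$, for all $i$.*

*Proof.* The matrix $L_B$ is a sum of two positive semi-definite matrices. If $v^TL_Bv=0$, then $v=\sigma\otimes a$ by Assumption 1, and $a^T\sum_{i,l}|B_{il}|\,a=0$, so $v=0$. Thus $L_B$ is positive definite.

The translated state $x-L_B^{-1}Bw$ satisfies (3) with $M=L_B$ and with the same $\widehat u$ and $e$. Since (14) implies (8), Theorems 3 and 5 give the first claim. Under Assumption 2, we have $L(\tau\otimes w_0)=0$ and $|B_{il}|\tau_iw_0=B_{il}w_l$. Therefore $L_B(\tau\otimes w_0)=Bw$, which gives the second claim. ∎

## VI. Examples

Both examples have $n=2$, $d=1$ and $A_{12}=1$, so Assumption 1 holds with $\sigma=(1,1)^T$.

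### A. Leaderless Matrix-weighted Networks

Here $\widehat u_1=-\widehat u_2$. Since saturation is odd, $x_1+x_2$ is constant, and the consensus value is $(x_1(0)+x_2(0))/2$. It vanishes on the line $x_1(0)=-x_2(0)$, which meets each translate of $\operatorname{null}(L)$ once, as Theorem 3 states.

### B. Leader-follower Matrix-weighted Networks

Add inputs $w_1=w_2=w_0\ne0$ with $B_{11}=1$, $B_{22}=-1$ and $B_{12}=B_{21}=0$. If the inputs are counted as separate nodes, the enlarged network is a path. It is structurally balanced, but the two inputs lie on opposite sides. By Theorem 6,
$$x(t)\to\begin{bmatrix}2&-1\\-1&2\end{bmatrix}^{-1}\begin{bmatrix}w_0\\-w_0\end{bmatrix}=\frac13\begin{bmatrix}w_0\\-w_0\end{bmatrix},$$
so $|x_i(t)|$ does not tend to $|w_0|$.

## VII. Conclusion

The consensus theorem of [1] follows from the identity (4). The triggering rule bounds its right side, and the term $W$ on its left controls the state both along the null space of the Laplacian and orthogonally to it. The same computation gives exponential convergence from each initial state, allows $\rho_i=1$, and covers the leader-follower protocol after a translation.
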